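# On the sample complexity of PAC learning a sphere of hard pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a class containing a continuous $d$-sphere of concepts, with antipodal concepts at least $25\epsilon$ apart, requires
$$\Omega\left(\frac{d}{\epsilon\log(1/\epsilon)}+\frac1\epsilon\log\frac1\delta\right)$$
examples to PAC learn against the given distribution. This bound is the best possible. If the labels are noisy, the factor $\log(1/\epsilon)$ disappears.

## 1 Introduction

In PAC learning against a fixed distribution [Val84, BI91], the learner knows a class $F$ of $\{0,1\}$-valued functions and a distribution $D$ on their domain. It sees independent draws from $D$, labeled by an unknown $f\in F$. With probability $1-\delta$, it must output a hypothesis that disagrees with $f$ on a set of probability less than $\epsilon$.

Long [Lon95] proved that homogeneous halfspaces in $\mathbf R^d$ require
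$$\Omega\left(\frac d\epsilon+\frac1\epsilon\log\frac1\delta\right) \tag{1}$$
examples against the uniform distribution on the sphere. The argument has been extended to log-concave [BL13] and $s$-concave [BZ17] distributions.

The two terms of (1) have very different proofs. The second needs only a *hard pair*, two concepts at distance $2\epsilon$, and continuity supplies such a pair. The first combines a volume computation with Cover's count of the dichotomies induced by halfspaces, and it works because the two estimates have exactly the same exponent.

In this note we ask whether the first term also follows from continuity. A pair of points is a $0$-dimensional sphere, so the natural hypothesis is a $d$-dimensional sphere of hard pairs. By this we mean a continuous map $u\mapsto f_u$ from $S^d$ to $F$ such that $f_u$ and $f_{-u}$ are always at least a constant times $\epsilon$ apart. We assume nothing about smoothness, VC-dimension or the distribution.

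We prove that such a sphere forces
$$\Omega\left(\frac{d}{\epsilon\log(1/\epsilon)}+\frac1\epsilon\log\frac1\delta\right) \tag{2}$$
examples, and that for every $d$ and $\epsilon$ some such class can be learned from this many. Thus continuity accounts for all of (1) except one logarithmic factor. If labels are flipped at a constant rate, it accounts for all of (1). The hypothesis is often easy to check. For example, we obtain these bounds for networks with one hidden layer against *every* distribution with a density, with $d+1$ equal to the number of hidden weights.

The proof has two parts. First, a learner yields an upper bound on a weighted count of the well-separated concepts around any given concept. This is a local form of the counting arguments of [BI91, Lon95]. Second, a sphere of hard pairs forces this count to be large somewhere. The difficulty is that the count is local, while the topological hypothesis is global. We place the concepts in a Euclidean space and repeatedly move each point of the sphere to a weighted average of the concepts near it. If all the local counts were small, each step would shrink $d$-dimensional volume by a fixed factor while keeping antipodal points apart. The Borsuk–Ulam theorem forbids this. The averaging map is the mean shift of [FH75], and the idea of bounding the Jacobian of an averaging map by an entropy comes from Besson, Courtois and Gallot [BCG95].

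The closest earlier work that we know of is in approximation theory. DeVore, Howard and Micchelli [DHM89] used the Borsuk–Ulam theorem to bound the dimension of continuous encodings from below. Cohen, DeVore, Petrova and Wojtaszczyk [CDPW22] constructed such encodings from covers in Hilbert space. These ideas bound the global packing number of a sphere of hard pairs, which through [BI91] gives $\Omega(d)$ examples, without the factor $1/\epsilon$. The use of local packing numbers goes back to Le Cam [LeC73] and Birgé [Bir83]; see [BLL09] for PAC learning. Spheres of *distributions* have been used to study replicability and distribution-free learning [CCMY24, CMW25], whereas here the distribution on the domain is fixed.

## 2 Definitions

Fix a probability space $(X,D)$ and a set $F$ of measurable functions from $X$ to $\{0,1\}$. Write
$$\rho(f,g)=\mathbf{Pr}_{x\sim D}(f(x)\ne g(x)).$$
This satisfies the triangle inequality, and it is also the *square* of the distance in $L^2(D)$. A set is *$r$-separated* if any two distinct members have $\rho\ge r$.

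A *learning strategy* maps each labeled sample to a hypothesis $h:X\to\{0,1\}$, which need not be in $F$. We make the usual measurability assumptions. Let $m(F,D,\epsilon,\delta)$ be the least sample size for which some strategy has $\mathbf{Pr}(\rho(h,f)\ge\epsilon)\le\delta$ for every target $f\in F$.

For $0<\eta<1/2$, define $m_\eta(F,D,\epsilon,\delta)$ in the same way, with each label flipped independently with probability $\eta$. Put
$$\kappa=(1-2\eta)\ln\frac{1-\eta}{\eta}.$$

Let $S^d$ be the unit sphere in $\mathbf R^{d+1}$, and let $\mathrm{vol}_d$ be $d$-dimensional Hausdorff measure.

**Definition 1** *$F$ has a* hard $d$-sphere of width $\Delta$ *with respect to $D$ if there is a map $u\mapsto f_u$ from $S^d$ to $F$, continuous with respect to $\rho$, such that $\rho(f_u,f_{-u})\ge\Delta$ for all $u$.*

For example, homogeneous halfspaces in $\mathbf R^{d+1}$ have a hard $d$-sphere of width $1$ with respect to the uniform distribution.

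Throughout, $d\ge1$, $0<\epsilon\le1/50$ and $0<\delta\le1/8$. All implied constants are absolute.

## 3 The lower bound

**Theorem 2** *If $F$ has a hard $d$-sphere of width $25\epsilon$ with respect to $D$, then*
$$m(F,D,\epsilon,\delta)=\Omega\left(\frac{d}{\epsilon\log(1/\epsilon)}+\frac1\epsilon\log\frac1\delta\right)$$
*and, for all $0<\eta<1/2$,*
$$m_\eta(F,D,\epsilon,\delta)=\Omega\left(\frac{d}{\kappa\epsilon}+\frac1{\kappa\epsilon}\log\frac1\delta\right).$$

Section 4 shows that the first bound is tight. For fixed $\eta$, the second is attained by halfspaces against the uniform distribution, by the upper bounds of [LeC73, Bir83].

### 3.1 The term involving $d$

We begin with a standard inequality for the Kullback–Leibler divergence.

**Lemma 3** *If $P$ and $Q$ are probability measures and $P(E)\ge1/2$, then $Q(E)\ge\frac14e^{-2\,\mathrm{KL}(P\|Q)}$.*

**Proof:** Applying the data processing inequality to the indicator of $E$ gives $\mathrm{KL}(P\|Q)\ge P(E)\ln(1/Q(E))-\ln2$. □

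The next lemma extracts a local count from a learner.

**Lemma 4** *Let $G\subseteq F$ be finite and $2\epsilon$-separated, and let $g_0\in G$. If $m=m(F,D,\epsilon,\delta)$ is finite, then*
$$\sum_{g\in G}e^{-2m\ln(1/\epsilon)\,\rho(g,g_0)}\le4e^{3\epsilon m}.$$
*If $m=m_\eta(F,D,\epsilon,\delta)$ is finite, then*
$$\sum_{g\in G}e^{-2m\kappa\,\rho(g,g_0)}\le4.$$

**Proof:** Fix a successful strategy, and let $E_g$ be the set of samples on which its hypothesis $h$ has $\rho(h,g)<\epsilon$. These sets are disjoint. If $P_g$ is the law of the sample when the target is $g$, then $P_g(E_g)\ge1/2$.

In the noiseless case, let $Q$ be the law of a sample labeled by $g_0$, with each label then flipped with probability $\epsilon$. We have
$$\mathrm{KL}(P_g\|Q)=m\rho(g,g_0)\ln\frac1\epsilon+m(1-\rho(g,g_0))\ln\frac1{1-\epsilon}\le m\rho(g,g_0)\ln\frac1\epsilon+\frac32\epsilon m.$$
In the noisy case, let $Q=P_{g_0}$, so that $\mathrm{KL}(P_g\|Q)=m\kappa\rho(g,g_0)$. In both cases, apply Lemma 3 to each term of $\sum_gQ(E_g)\le1$. □

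For the next two lemmas, let $\tau$ be an orthogonal linear map of $\mathbf R^n$ whose square is the identity. Call $\psi:S^d\to\mathbf R^n$ *symmetric* if it is Lipschitz and $\psi(-u)=\tau\psi(u)$ for all $u$.

We use Crofton's formula [Fed69, 3.2.48] in the following form. Let $d<n$, and let $\Sigma$ be a Lipschitz image of $S^d$ in the unit sphere of $\mathbf R^n$. Then a uniformly random linear subspace of codimension $d$ meets $\Sigma$ in $2\,\mathrm{vol}_d(\Sigma)/\mathrm{vol}_d(S^d)$ points on average.

**Lemma 5** *If $\psi$ is symmetric and $|\psi(u)-\psi(-u)|\ge2a>0$ for all $u$, then $\mathrm{vol}_d(\psi(S^d))\ge a^d\,\mathrm{vol}_d(S^d)$.*

**Proof:** The map $p\mapsto(p-\tau p)/2$ is an orthogonal projection, and $y\mapsto y/|y|$ is $(1/a)$-Lipschitz on $\{|y|\ge a\}$. Following $\psi$ by these two maps gives an odd Lipschitz map $\varphi$ into the unit sphere, with
$$\mathrm{vol}_d(\varphi(S^d))\le a^{-d}\,\mathrm{vol}_d(\psi(S^d)).$$
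By the Borsuk–Ulam theorem, every linear map from $\mathbf R^n$ to $\mathbf R^d$ vanishes at a pair of opposite points of $\varphi(S^d)$. Hence $d<n$, and Crofton's formula gives $\mathrm{vol}_d(\varphi(S^d))\ge\mathrm{vol}_d(S^d)$. □

We now come to the main step.

**Lemma 6** *Let $V\subset\mathbf R^n$ be finite with $\tau V=V$, let $\psi:S^d\to\mathbf R^n$ be symmetric, and let $\beta,A>0$. Suppose that*

1. *$\sum_{w\in V}e^{-\beta|v-w|^2}\le e^A$ for all $v\in V$,*
2. *$\beta|v-\tau v|^2\ge10A$ for all $v\in V$, and*
3. *$\beta\,\mathrm{dist}(\psi(u),V)^2\le A$ for all $u\in S^d$.*

*Then $d\le36A$.*

**Proof:** For $b>0$ and $p\in\mathbf R^n$, put $Z_b(p)=\sum_{w\in V}e^{-b|p-w|^2}$. If $v$ is a point of $V$ nearest to $p$, then $|v-w|\le2|p-w|$ for every $w\in V$. So the first hypothesis gives
$$Z_{4\beta}(p)\le e^A\qquad\text{for all }p\in\mathbf R^n. \tag{3}$$

Let $\mathbf E_p$ denote expectation over $w\in V$ drawn with probability $e^{-8\beta|p-w|^2}/Z_{8\beta}(p)$. Define
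$$T(p)=\mathbf E_p\,w,\qquad U=\{p:Z_{8\beta}(p)\ge e^{-8A}\}.$$
The map $T$ is smooth and commutes with $\tau$. By the third hypothesis, $\psi(S^d)\subseteq U$. Also $T(U)\subseteq U$, since Jensen's inequality gives
$$\frac{Z_{8\beta}(T(p))}{Z_{8\beta}(p)}=\mathbf E_p\,e^{8\beta(|p-w|^2-|T(p)-w|^2)}\ge e^{8\beta|p-T(p)|^2}\ge1.$$

For $p\in U$, Jensen's inequality and (3) give
$$4\beta\,\mathbf E_p|p-w|^2\le\ln\mathbf E_p\,e^{4\beta|p-w|^2}=\ln\frac{Z_{4\beta}(p)}{Z_{8\beta}(p)}\le9A. \tag{4}$$
We use (4) twice.

First, it shows that each $p\in U$ is within $\frac32\sqrt{A/\beta}$ of a point of $V$. By the second hypothesis,
$$|p-\tau p|\ge(\sqrt{10}-3)\sqrt{A/\beta}\qquad\text{for all }p\in U.$$
Each iterate $T^j\circ\psi$ is symmetric and takes values in $U$. By Lemma 5, the volumes $\mathrm{vol}_d(T^j(\psi(S^d)))$ are therefore bounded below by a positive number independent of $j$.

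Second, the probability of $w$ is proportional to $e^{16\beta\,p\cdot w-8\beta|w|^2}$. So the derivative of $T$ at $p$ is $16\beta$ times the covariance matrix of $w$. This derivative is positive semidefinite, and by (4) its trace is at most $36A$ for $p\in U$. The product of its $d$ largest eigenvalues is then at most $(36A/d)^d$. This bounds the factor by which it multiplies volume in any $d$-dimensional subspace.

If $\psi$ has Lipschitz constant $\Lambda$, the chain rule and the area formula now give
$$\mathrm{vol}_d(T^j(\psi(S^d)))\le(36A/d)^{dj}\,\Lambda^d\,\mathrm{vol}_d(S^d).$$
If $d>36A$, the right side tends to $0$ as $j\to\infty$, which is a contradiction. □

Applied to pairs of concepts, Lemma 6 gives a substitute for the packing bound in [Lon95].

**Lemma 7** *Suppose $F$ has a hard $d$-sphere of width $25\epsilon$. Then there is a finite $2\epsilon$-separated $G\subseteq F$ with the following property. If $\beta>0$ and*
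$$\sum_{g\in G}e^{-\beta\rho(g,g_0)}\le e^{2\beta\epsilon}\qquad\text{for all }g_0\in G, \tag{5}$$
*then $d\le144\beta\epsilon$.*

**Proof:** Let $G$ be a maximal $2\epsilon$-separated subset of $\{f_u:u\in S^d\}$. By compactness, $G$ is finite, and the largest $L^2(D)$-distance $r$ from any $f_u$ to $G$ is less than $\sqrt{2\epsilon}$.

Let $H$ be the span of $G$ in $L^2(D)$, and let $\Pi$ be the orthogonal projection onto $H$. Choose a smooth $\chi:S^d\to H$ with $|\chi(u)-\Pi f_u|\le\sqrt{2\epsilon}-r$ for all $u$. In the Euclidean space $H\oplus H$, let $\tau$ exchange the two components, and put
$$\psi(u)=(\chi(u),\chi(-u)),\qquad V=\{(g,g')\in G\times G:\rho(g,g')\ge20\epsilon\},\qquad A=4\beta\epsilon.$$

We check the hypotheses of Lemma 6. The sum in the first is at most a product of two sums of the form (5), so it is at most $e^A$. For the second, $v=(g,g')\in V$ has $|v-\tau v|^2=2\rho(g,g')\ge40\epsilon$.

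For the third, let $g$ and $g'$ be members of $G$ nearest to $f_u$ and $f_{-u}$. Then $\rho(g,g')\ge25\epsilon-4\epsilon$, so $(g,g')\in V$. Since $\Pi$ fixes $G$ and does not increase distances, $|\psi(u)-(g,g')|^2\le4\epsilon$.

Lemma 6 gives $d\le36A=144\beta\epsilon$. □

**Lemma 8** *If $F$ has a hard $d$-sphere of width $25\epsilon$ and $d>144$, then*
$$m(F,D,\epsilon,\delta)\ge\frac{d}{288\,\epsilon\ln(1/\epsilon)},\qquad m_\eta(F,D,\epsilon,\delta)\ge\frac d{288\,\kappa\epsilon}.$$

**Proof:** Let $m$ be the sample complexity in question, which we may assume finite. Take $G$ from Lemma 7.

Without noise, put $\beta=\max\{2m\ln(1/\epsilon),1/\epsilon\}$. Then $\frac32\beta\epsilon\ge\ln4$, and $\frac12\beta\epsilon\ge3\epsilon m$ because $\ln(1/\epsilon)>3$. So Lemma 4 implies (5). With noise, put $\beta=\max\{2m\kappa,1/\epsilon\}$, and Lemma 4 again implies (5).

In both cases $\beta\ge d/(144\epsilon)>1/\epsilon$. Hence $\beta$ is the first entry of the maximum, and the bounds follow. □

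### 3.2 The $(1/\epsilon)\log(1/\delta)$ term

This term comes from a single hard pair, as in [Lon95, Theorem 8]. Since $S^d$ is connected, there are $f,g\in F$ with $\rho(f,g)=2\epsilon$.

Without noise, $f$ and $g$ label the sample identically with probability $(1-2\epsilon)^m$. In that event the hypothesis has error at least $\epsilon$ for one of them. Hence
$$2\delta\ge(1-2\epsilon)^m\ge e^{-3\epsilon m}.$$
With noise, in the notation of the proof of Lemma 4, Lemma 3 gives
$$\delta\ge P_g(E_f)\ge\tfrac14e^{-4\kappa\epsilon m}.$$

These inequalities give the second terms in Theorem 2. When $d\le144$, the second terms dominate the first up to a constant factor. When $d>144$, Lemma 8 gives the first terms. This proves Theorem 2. □

### 3.3 An application

**Corollary 9** *Let $kn\ge2$. For $W=(w_1,\dots,w_k)\in(\mathbf R^n)^k$, put*
$$N_W(x)=\sum_{j=1}^k2^{-j}\tanh(w_j\cdot x),$$
*and let $F$ consist of the indicators of the sets $\{N_W\ge0\}$. For every distribution $D$ on $\mathbf R^n$ with a density, both bounds of Theorem 2 hold with $d=kn-1$.*

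**Proof:** Let $W\ne0$, and choose $x$ with $c=\max_j|w_j\cdot x|>0$. The meromorphic function $t\mapsto N_W(tx)$ has a pole at $t=i\pi/(2c)$. Indeed, its residue there is $1/c$ times a nonempty signed sum of distinct powers of $2$. So $N_W$ is a nonzero real analytic function, and its zero set has $D$-measure $0$.

By dominated convergence, the concept depends continuously on $W\in S^{kn-1}$. Since $N_{-W}=-N_W$, this is a hard sphere of width $1$. □

The same bounds then hold for the larger class in which the output weights are also unknown.

## 4 The upper bounds

Part (a) of the next theorem shows that (2) is tight. Part (b) shows that (1) fails even for a sphere in which, as for halfspaces, antipodal concepts are complementary.

**Theorem 10** *(a) For all $d$ and $\epsilon$, there are $F$ and $D$ with a hard $d$-sphere of width $25\epsilon$ such that, for all $\delta$,*
$$m(F,D,\epsilon,\delta)=O\left(\frac{d}{\epsilon\log(1/\epsilon)}+\frac1\epsilon\log\frac1\delta\right).$$
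*(b) For all $d$, there are $F$ and $D$ with a hard $d$-sphere of width $1$ such that, for all $\epsilon$ and $\delta$,*
$$m(F,D,\epsilon,\delta)=O\left(\frac{d\log\log(1/\epsilon)}{\epsilon\log(1/\epsilon)}+\frac1\epsilon\log\frac1\delta\right).$$

In both parts $F=\{f_u:u\in S^d\}$, and the learner outputs any member of $F$ consistent with the sample. The idea is that a label which occurs with probability about $\epsilon$ can carry $\log(1/\epsilon)$ bits about $u$.

### 4.1 Tests

We use the periodic one-bit measurements of Boufounos [Bou12]. A *condition at scale $s$* is an independent pair $(\xi,b)$, with $\xi$ standard Gaussian in $\mathbf R^{d+1}$ and $b$ uniform on $[0,1)$. The *phase* of $u$ is the fractional part of $\xi\cdot u/s+b$, and $u$ *satisfies* the condition if its phase is less than $1/2$. The phase of a fixed $u$ is uniform and independent of $\xi$.

A *$(j,s)$-test* is a list of $j$ independent conditions at scale $s$. A point *passes* the test if it satisfies all of them, which happens with probability $2^{-j}$.

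Given that $u$ satisfies a condition, $v$ violates it with probability at most $2\,\mathbf E|\xi\cdot(u-v)|/s\le2|u-v|/s$. Therefore
$$\mathbf{Pr}(\text{exactly one of }u,v\text{ passes})\le2^{1-j}\min\{1,\,2j|u-v|/s\}. \tag{6}$$

We need two more standard facts. A uniformly random hyperplane through the origin separates $u,v\in S^d$ with probability at most $|u-v|/2$. A standard Gaussian matrix with at most $n$ rows and at most $n$ columns has operator norm at most $3\sqrt n$, except with probability $e^{-n/2}$ [DS01].

**Lemma 11** *Let $u\in S^d$, $s>0$, $R\ge1$ and $0<\gamma<1$, and let*
$$n\ge40\big((d+1)\ln(221R)+\ln(2/\gamma)\big).$$
*Draw $n$ independent conditions at scale $s$, each conditioned on being satisfied by $u$. With probability at least $1-\gamma$, every $v$ with $s\le|v-u|\le Rs$ violates at least $n/20$ of them.*

**Proof:** The shell $\{z:1\le|z|\le R\}$ contains a $(1/110)$-net of size at most $(221R)^{d+1}$. For a net point $z_0$, the fractional part of $\xi\cdot z_0$ has density
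$$\sum_{l\in\mathbf Z}e^{-2\pi^2l^2|z_0|^2}\cos(2\pi lt)\ge0.99.$$
So the phase of $u+sz_0$ lies in $[5/8,7/8]$ with probability at least $1/5$. By the Chernoff bound, this happens for at least $n/10$ of the conditions, except with probability $e^{-n/40}$. With probability at least $1-\gamma$, this holds for every net point, and the matrix whose rows are the vectors $\xi$ has norm at most $3\sqrt n$.

Now write $v=u+sz$, and let $z_0$ be a net point within $1/110$ of $z$. At most $64\cdot9n/110^2<n/20$ conditions have $|\xi\cdot(z-z_0)|\ge1/8$. Hence the phase of $v$ lies in $(1/2,1)$ for at least $n/20$ conditions. □

### 4.2 Width $25\epsilon$

**Proof of Theorem 10(a):** Let $j=\lceil\log_2(4/\epsilon)\rceil$ and $s=1/50$. With probability $25\epsilon$, an instance is a standard Gaussian vector $\zeta$, and $f_u=1$ when $\zeta\cdot u\ge0$. Otherwise it is a $(j,s)$-test, and $f_u=1$ when $u$ passes.

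The map $u\mapsto f_u$ is continuous by (6), and instances of the first kind give it width $25\epsilon$. If $|u-v|<s$, then
$$\rho(f_u,f_v)\le25\epsilon s/2+2^{1-j}\le\epsilon/4+\epsilon/2<\epsilon.$$

Let $f_u$ be the target. Apply Lemma 11 with $R=100$ and $\gamma=\delta/2$. It shows that $t=O(1+(d+\log(1/\delta))/j)$ tests passed by $u$ rule out every $v\in S^d$ with $|u-v|\ge s$, except with probability $\delta/2$.

Each example is a test passed by $u$ with probability at least $2^{-j}/2\ge\epsilon/16$. By the Chernoff bound, $O((t+\log(1/\delta))/\epsilon)$ examples include $t$ such tests, except with probability $\delta/2$. □

### 4.3 Width 1

**Proof of Theorem 10(b):** For $j\ge0$, let $s_j=1/(30\cdot16^j\,j!)$. An instance consists of a *level* $j$, chosen with probability $2^{-j-1}$, a $(j,s_j)$-test, and an independent standard Gaussian vector $\zeta$. With $\sigma=\mathrm{sign}(\zeta\cdot u)$, define
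$$f_u=\mathbf 1[\sigma=1]+\mathbf 1[\sigma u\text{ passes the test}]\pmod2.$$
Replacing $u$ by $-u$ almost surely reverses $\sigma$ and leaves $\sigma u$ unchanged. So $\rho(f_u,f_{-u})=1$. By (6),
$$\rho(f_u,f_v)\le\frac{|u-v|}2+\sum_{j\ge1}4^{-j}\min\left\{1,\frac{2j|u-v|}{s_j}\right\}, \tag{7}$$
so $u\mapsto f_u$ is continuous.

Let $J=\lceil\log_4(3/\epsilon)\rceil$. For $j<J$ we have $2js_J/s_j\le2\cdot16^{j-J}$. Thus, if $|u-v|\le s_J$, then (7) gives
$$\rho(f_u,f_v)\le4^{-J}\left(\tfrac1{60}+\tfrac23+\tfrac43\right)<\epsilon.$$
Let $f_u$ be the target. It remains to rule out every $v$ with $|u-v|>s_J$. For $0\le j\le J$, put $\delta_j=2^{j-J}\delta/8$.

At level $0$ the test is empty, so the label is given by a halfspace. By [BEHW89], $O(d+\log(1/\delta_0))$ examples rule out every $v$ with $|u-v|>s_0$, except with probability $\delta_0$.

Now fix $1\le j\le J$, and consider the points $v$ with $s_j\le|u-v|\le s_{j-1}$. Call an example a *witness* if its level is $j$, $\zeta\cdot u\ge1$, and $u$ passes its test. A witness has label $0$, and each example is a witness with probability at least $4^{-j}/14$.

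Let $t_j$ be the least integer for which $n=jt_j$ meets the requirement of Lemma 11 with $R=16j$ and $\gamma=\delta_j$. A sample of size
$$O\big(4^j(t_j+\log(1/\delta_j))\big) \tag{8}$$
contains $t_j$ witnesses, except with probability $\delta_j$. Keep the first $t_j$. By Lemma 11, except with probability $\delta_j$, each $v$ under consideration violates at least $jt_j/20$ of their conditions. It therefore fails at least $t_j/20$ of their tests.

Let $\zeta^\perp$ be the component of $\zeta$ orthogonal to $u$. Except with probability $\delta_j$, the matrix formed by the witnesses' vectors $\zeta^\perp$ has norm at most $3\sqrt{jt_j}$. Since $u\cdot v\ge1/2$, each witness has
$$\zeta\cdot v\ge\tfrac12-|\zeta^\perp\cdot(v-u)|.$$
So the number of witnesses with $\zeta\cdot v\le0$ is at most $36jt_js_{j-1}^2\le t_j/25$. Some witness therefore has $\zeta\cdot v>0$ and a test that $v$ fails. On that witness $f_v=1$, so $v$ is ruled out.

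The failure probabilities sum to at most $3\sum_j\delta_j<\delta$. Finally,
$$t_j+\log(1/\delta_j)=O\left(\frac{d\log(j+1)}j+\log\frac1\delta+J-j\right).$$
Hence the requirement at level $0$ and all the requirements (8) are met by a sample of size
$$O\left(4^J\left(\frac{d\log(J+1)}J+\log\frac1\delta\right)\right).$$
Since $4^J=\Theta(1/\epsilon)$, this is the stated bound. □

Theorems 2 and 10(a) determine, up to a constant factor, the number of examples that a hard sphere of width $25\epsilon$ forces. For spheres of width $1$, our bounds differ by a factor of $\log\log(1/\epsilon)$ in the first term, and we do not know whether that factor can be removed.

## References

[BCG95] G. Besson, G. Courtois, and S. Gallot. Entropies et rigidités des espaces localement symétriques de courbure strictement négative. *Geometric and Functional Analysis*, 5, 1995.

[BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, and M.K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *JACM*, 36, 1989.

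[BI91] G. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86, 1991.

[Bir83] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 65, 1983.

[BL13] M.-F. Balcan and P.M. Long. Active and passive learning of linear separators under log-concave distributions. In *COLT*, 2013.

[BLL09] N.H. Bshouty, Y. Li, and P.M. Long. Using the doubling dimension to analyze the generalization of learning algorithms. *JCSS*, 75, 2009.

[Bou12] P.T. Boufounos. Universal rate-efficient scalar quantization. *IEEE Trans. on Information Theory*, 58, 2012.

[BZ17] M.-F. Balcan and H. Zhang. Sample and computationally efficient learning algorithms under s-concave distributions. In *NIPS*, 2017.

[CCMY24] Z. Chase, B. Chornomaz, S. Moran, and A. Yehudayoff. Local Borsuk-Ulam, stability, and replicability. In *STOC*, 2024.

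[CDPW22] A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk. Optimal stable nonlinear approximation. *Foundations of Computational Mathematics*, 22, 2022.

[CMW25] B. Chornomaz, S. Moran, and T. Waknine. Spherical dimension. In *COLT*, 2025.

[DHM89] R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63, 1989.

[DS01] K.R. Davidson and S.J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1. North-Holland, 2001.

[Fed69] H. Federer. *Geometric Measure Theory*. Springer, 1969.

[FH75] K. Fukunaga and L. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. on Information Theory*, 21, 1975.

[LeC73] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1, 1973.

[Lon95] P.M. Long. On the sample complexity of PAC learning halfspaces against the uniform distribution. *IEEE Trans. on Neural Networks*, 6, 1995.

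[Val84] L.G. Valiant. A theory of the learnable. *Communications of the ACM*, 27, 1984.
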